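# Online Portfolio with Exponentially Rare Good Learning Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

BARRONS, the base algorithm of Luo, Wei and Zheng for online portfolio management, has a parameter $\beta$. For a fixed number of assets, every market of $T$ rounds admits a $\beta$ with regret $O(\ln^3T)$. They left open whether running copies of the algorithm on a grid of values of $\beta$ could replace their restart scheme. We show that it cannot. With six assets, we construct $\exp(\Omega(T/\ln^6T))$ markets such that each $\beta$ has regret $\Omega(T/\ln^2T)$ on all of them but at most one. In the worst case, any smaller grid therefore improves on a single copy by at most a constant factor, even if its best member is chosen in hindsight. The regret bound is tight up to constants, and the logarithm of the grid size is tight up to logarithmic factors.

## 1 Introduction

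In online portfolio management [2], a learner divides her wealth among $N$ assets in each of $T$ rounds, and an arbitrary market then reveals the returns. Her regret is the logarithm of the factor by which the best constant-rebalanced portfolio (CRP) outgrows her. Cover's algorithm attains the optimal regret $O(N\ln T)$ at a high computational cost. Online Newton Step (ONS) [3] is fast, but its guarantee degrades with the size of the gradients.

Luo, Wei and Zheng [1] removed this dependence on the gradients. Their base algorithm, BARRONS, adds to ONS a log-barrier with increasing learning rates. A parameter $\beta$ acts as the inverse learning rate of the ONS part. They show that on every market fixed in advance, *some* $\beta$ gives regret $O(N^2\ln^3T)$. Their final algorithm, Ada-BARRONS, repeatedly halves $\beta$ and restarts, and has regret $O(N^2\ln^4T)$.

Better algorithms have followed. BISONS [4] has regret $O(N^2\ln^2T)$ and also restarts. Mhammedi and Rakhlin [5] aggregate copies started at different times. Optimal regret is attained by VB-FTRL [6], which stores the whole history, and by an algorithm of Jouanne, Santoni and Scullin [7], which uses partial restarts.

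The usual way to handle one unknown learning rate is simpler: run a copy for each value on a grid, as in MetaGrad [8], and combine the copies, for instance with Hedge [9]. Appendix A of [1] considers this and leaves it unresolved. The condition that makes $\beta$ good depends on the trajectory that $\beta$ produces, and the only available bound on this dependence is exponential in $T$. Mhammedi and Rakhlin [5, Section 3.1] dismiss the approach because of the same circularity. We know of no lower bound showing that the difficulty lies in the method and not just in its analysis.

We prove such a lower bound (see Table 1). For every grid of at most $\exp(cT/\ln^6T)$ values, there is a market on which *all* the copies have nearly linear regret, although some value off the grid has regret $O(\ln^3T)$. In other words, describing a usable $\beta$ can take nearly $T$ bits. The exponential sensitivity anticipated in [1] does occur.

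**Table 1.** Ways to choose $\beta$, for fixed $N\ge6$ and barrier rate $\eta=\Theta(1/\ln^2T)$. The last two rows assume the best grid of each size.

| Method | Worst-case regret |
|---|---|
| Best real $\beta$ in hindsight [1] | $O(\ln^3T)$ |
| Halving with restarts [1] | $O(\ln^4T)$ |
| Best of $M$ copies, $1\le M\le e^{c_1T/\ln^6T}$ (**this work**) | $\Theta(T/\ln^2T)$ |
| Best of $M$ copies, $M\ge e^{c_2T\ln T}$ (**this work**) | $O(\ln^3T)$ |

Three earlier results are closest to ours. Orseau, Lattimore and Legg [10] defeat exponentiated gradient and gradient descent, with a market chosen after the learning rate. We must defeat exponentially many rates at once, on a market where a good rate is guaranteed to exist. Vansover-Hager et al. [11] show that mirror descent can be exponentially sensitive to its initialization. Such sensitivity need not harm a grid, since diverging trajectories may all have low regret. Gupta and Roughgarden [12] obtain tiny windows of good parameters for discontinuous greedy heuristics. Here the losses are exp-concave and the algorithm is continuous in its parameter.

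Our main idea comes from circuit design. A continuous device that makes a binary decision must stay undecided on some inputs [13], but a *synchronizer*, a chain of such devices, makes those inputs exponentially rare [14]. We build markets that force BARRONS to run a synchronizer on its own parameter.

### 1.1 Notation and Setup

Let $\Delta_N$ be the simplex, $\mathbf e_i$ the standard basis vectors and $\mathbf 1$ the all-one vector. A *market* is a fixed sequence $r_1,\dots,r_T\in\mathbb R_+^N\setminus\{0\}$. In round $t$ the learner plays $x_t\in\Delta_N$, her wealth is multiplied by $w_t=\langle r_t,x_t\rangle$, and her *loss* is $-\ln w_t$. We write
$$\mathrm{Reg}(u)=\sum_{t=1}^T\ln\frac{\langle r_t,u\rangle}{w_t},\qquad \mathrm{Reg}=\max_{u\in\Delta_N}\mathrm{Reg}(u).$$

Let $\nabla_t=-r_t/w_t$ and $\bar\Delta_N=\{x\in\Delta_N:\min_ix_i\ge\frac1{NT}\}$. BARRONS$(\beta,\eta)$ starts from $x_1=\mathbf 1/N$ and sets
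$$x_{t+1}=\operatorname*{argmin}_{x\in\bar\Delta_N}\ \langle\nabla_t,x\rangle+D_{\psi_t}(x,x_t),\qquad \psi_t(x)=\frac\beta2x^\top A_tx+\sum_i\frac1{\eta_{t,i}}\ln\frac1{x_i},$$
where $D_{\psi_t}$ is the Bregman divergence and
$$A_t=NI+\sum_{s\le t}\nabla_s\nabla_s^\top,\qquad \eta_{t,i}=\eta\max_{s\le t}(Nx_{s,i})^{-1/\ln T}\in[\eta,e\eta].$$
Rescaling $r_t$ changes neither the algorithm nor its regret. Throughout, $N\ge6$ is fixed, and the constants in $O$, $\Omega$ and $\Theta$ depend only on $N$.

## 2 BARRONS Without Restarts

Our main result allows the barrier rate $\eta$ to be tuned along with $\beta$.

**Theorem 1.** *There are $c>0$ and $T_0$, depending only on $N$, such that the following holds for all $T\ge T_0$ and $\eta_0\in[T^{-1/4},\frac1{30}]$. There are $2^n$ markets, with $n\ge c\eta_0^3T$, such that for every $(\beta,\eta)\in(0,\frac12]\times[\eta_0,\frac1{30}]$, BARRONS$(\beta,\eta)$ has*
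$$\mathrm{Reg}(\mathbf e_1)\ge c\,\eta_0T$$
*on all of these markets but at most one.*

To interpret the theorem we recall two facts from [1], which its proof does not use. For $u\in\bar\Delta_N$, let
$$\alpha_T(u)=\min\Big\{\frac12,\ \min_{t\le T}\frac1{8|\langle\nabla_t,u-x_t\rangle|}\Big\}\ \ge\ \frac1{16NT}.$$

* **(F1)** [1, Lemmas 5, 6 and 10] If $\beta\le\alpha_T(u)$ for all $u\in\bar\Delta_N$, then $\mathrm{Reg}\le\sum_t\langle\nabla_t,x_t-x_{t+1}\rangle+O(\eta^{-1}\ln T)$.
* **(F2)** [1, Section 2 and Appendix A] Let $\eta=\eta^\circ:=1/(1024N\ln^2T)$. Fix a market with best CRP $u^*$ in $\bar\Delta_N$, and write $\alpha(\beta)$ for $\alpha_T(u^*)$. Then $\alpha$ is continuous, some $\beta$ satisfies $\alpha(\beta)/2\le\beta\le\alpha(\beta)$, and every such $\beta$ has $\mathrm{Reg}=O(\ln^3T)$.

With $\eta=\eta^\circ$, define the worst-case regret of the best grid of size $M$ by
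$$R(M)=\inf_{\mathcal B\subset(0,1/2],\ |\mathcal B|\le M}\ \ \sup_{\text{markets}}\ \ \min_{\beta\in\mathcal B}\ \mathrm{Reg}.$$

**Corollary 2.** *There are $c_1,c_2>0$ such that, for $\eta=\eta^\circ$ and large $T$:*

1. *$R(M)=\Theta(T/\ln^2T)$ for $1\le M\le\exp(c_1T/\ln^6T)$.*
2. *$R(M)=O(\ln^3T)$ for $M\ge\exp(c_2T\ln T)$.*
3. *On some market, the values of $\beta$ with $\mathrm{Reg}<c\eta^\circ T$ have Lebesgue measure $\exp(-\Omega(T/\ln^6T))$, and the Lipschitz constant of $\alpha$ is $\exp(\Omega(T/\ln^6T))$.*

The proof is in Appendix A. Hedge with unit rate, playing the weighted average of the copies, ends with a weighted average of their wealths. The lower bound in part 1 therefore applies to it under any prior on the grid.

The construction uses two ways in which a run can fail. With small $\beta$, the learner overreacts to oscillating returns and loses about $1/\beta$. With large $\beta$, she becomes trapped if she follows a long rise in one asset that then crashes, because the large gradients inflate $A_t$ and she can no longer move.

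These two effects alone are not enough. A learner with intermediate $\beta$ earns more in the rise than she lost to the oscillations, and still escapes the crash. Our markets therefore measure $\beta$ first, and arrange that only the runs which will be trapped follow the long rise. By continuity some $\beta$ follows it partway. The synchronizer makes those values rare.

## 3 The Hard Markets

Take $\varepsilon$ small in terms of $N$, with $1/\varepsilon$ an even integer, and then $T$ large in terms of $\varepsilon$ and $N$. Hidden constants never depend on $\varepsilon$. Set
$$D_0=\lceil\varepsilon^{-5}/\eta_0\rceil,\qquad \ell=\lceil\varepsilon^9T\rceil,\qquad B=\lceil\varepsilon^{18}\eta_0T\rceil,\qquad n=\lceil\varepsilon^{47}\eta_0^3T\rceil.$$
Let $D_*$ be the member of $\{D_0,D_0/\varepsilon,D_0/\varepsilon^2,\dots\}$ in $(\varepsilon^7T,\varepsilon^6T]$. The analysis uses three thresholds:
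$$\beta_1=\frac{\varepsilon^{-15}}{\eta_0T},\qquad\beta_2=\frac{\varepsilon^{-17}}{\eta_0T},\qquad\beta_3=\frac{\varepsilon^{-37}}{\eta_0^3T}.$$

Asset 1 is cash, with $r_{t,1}=1$ always, so $\mathrm{Reg}(\mathbf e_1)$ is the total loss. Assets 3 and 4 measure $\beta$, and we write $v=\mathbf e_3-\mathbf e_4$. Assets 5 and 6 are *registers* that pass the measurement back and forth.

A *pair along $a$* consists of two rounds with returns $\mathbf 1+a$ and then $\mathbf 1-a$. We use four blocks of rounds.

* $\mathrm{Shift}(h)$ is $m=\lceil\|h\|_\infty/\varepsilon\rceil$ rounds with returns $\mathbf 1+h/m$.
* $\mathrm{Copy}(j,k,\sigma,D)$, for $\sigma=\pm1$, is $D/(2\varepsilon^4)$ pairs along $\varepsilon(\varepsilon^2\mathbf e_j-\sigma\mathbf e_k)$.
* $\mathrm{Reset}(j)$ is $2D_0/\varepsilon^2$ repetitions of two rounds, in which asset $j$ returns $1+\varepsilon$ and then $1/(1+\varepsilon)$, and all other assets return $1$.
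* $\mathrm{Stage}(\tau,D,D^+)$ acts on the ordered registers $(j,k)$, initially $(5,6)$. It runs $\mathrm{Shift}((2-\tau)D\mathbf e_j-2D^+\mathbf e_k)$ and $\mathrm{Copy}(j,k,+1,D^+)$, followed by $\mathrm{Reset}(j)$ if $D^+=D$. It then exchanges the names $j$ and $k$.

> **Construction 1.** The market indexed by $(\tau_1,\dots,\tau_n)\in\{\frac13,\frac23\}^n$.
>
> **Phase 1 (oscillate).** Run $\ell$ pairs along $\varepsilon v$.
>
> **Phase 2 (measure).** Run $\mathrm{Shift}(D_0(\mathbf e_3-2\mathbf e_4-\mathbf e_5))$, then $\mathrm{Copy}(3,5,-1,D_0)$, then $\mathrm{Shift}(-2D_0\mathbf e_3)$.
>
> **Phase 3 (synchronize).** Run $\mathrm{Stage}(\tau_p,D_0,D_0)$ for $p=1,\dots,n$.
>
> **Phase 4 (amplify).** Run $\mathrm{Stage}(\frac12,D,D/\varepsilon)$ for $D=D_0,D_0/\varepsilon,\dots,\varepsilon D_*$. Then run $\mathrm{Shift}(\frac32D_*\mathbf e_j)$.
>
> **Phase 5 (crash).** Run $\lfloor T/4\rfloor$ rounds with $r_t=\mathbf e_1+\mathbf e_2$.
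>
> **Phase 6 (short rise, second crash).** Run $B$ rounds with $r_t=\mathbf e_1+\frac54\mathbf e_2$. In all remaining rounds, $r_t=\mathbf e_1$.

Phases 1–4 last $O(\ell+nD_0\varepsilon^{-4}+D_*\varepsilon^{-4})=O(\varepsilon^2T)$ rounds, so the second crash lasts at least $T/4$ rounds.

Fix $(\beta,\eta)$ in the range of Theorem 1. The next four lemmas are proved in Section 4. The first two describe the two ways to fail.

**Lemma 3.** *Suppose $r_t$ is the indicator vector of a fixed set of assets on an interval of rounds starting at $t_0$. Then no update in the interval decreases the weight of that set. If $\beta\ge10^4\eta Tw_{t_0}^2$, then $w_t\le\frac12$ throughout the interval.*

**Lemma 4.** *If $\beta\le\beta_2$, the loss in Phase 1 is $\Omega(\varepsilon^{17}\eta_0T)$.*

For a block $\mathrm{Copy}(j,k,\sigma,D)$, let $\bar x_j$ be the average of $x_{t,j}$ over its rounds. The *reading* of the block is $z=\bar x_j$ if $\sigma=+1$, and $z=1-\bar x_j$ if $\sigma=-1$. A reading is *low* if $z\le\frac18$, *high* if $z\ge\frac78$, and *undecided* otherwise.

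**Lemma 5.** *Suppose $\beta\le\beta_3$.*

1. *The reading in Phase 2 is low if $\beta\le\beta_1$ and high if $\beta\ge\beta_2$.*
2. *If a stage has threshold $\tau$ and the previous reading is $z$, then the new reading is low if $z\le\tau-\frac18$ and high if $z\ge\tau+\frac18$.*
3. *If the last reading of Phase 3 is low, the loss in Phase 4 is at least $-O(\eta^{-1}\ln T)$. If it is high, Phase 5 starts with $x_{t,1}+x_{t,2}=O(1/(\eta D_*))$.*

**Lemma 6.** *If Phase 6 starts with $x_{t,1}+x_{t,2}>\frac12$, then the second crash starts with $x_{t,1}\le40/(\eta B)$.*

**Proof of Theorem 1.** Only $O(\varepsilon^2T)$ rounds can increase the wealth, each by a factor of at most $\frac54$. So a run with $w_t\le\frac12$ throughout either crash has total loss $\Omega(T)$.

Suppose first that $\beta>\beta_3$. If Phase 6 starts with $x_{t,1}+x_{t,2}\le\frac12$, then $w_t\le\frac12$ throughout Phase 5, by the monotonicity in Lemma 3. Otherwise Lemma 6 shows that the second crash starts with
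$$10^4\eta Tw_t^2=O\Big(\frac T{\eta B^2}\Big)=O(\varepsilon\beta_3)\le\beta,$$
and Lemma 3 applies. Either way the loss is $\Omega(T)$, on every market.

Now let $\beta\le\beta_3$. By Lemma 5(2), low readings stay low and high readings stay high. Every $z$ is at distance at least $\frac16$ from one of $\frac13$ and $\frac23$. Hence, given $\tau_1,\dots,\tau_{p-1}$, at most one choice of $\tau_p$ gives an undecided reading. By induction, at most one of the $2^n$ markets ends Phase 3 undecided. Consider any other market.

If the last reading of Phase 3 is high, then $\beta>\beta_1$ by Lemma 5(1). By Lemma 5(3), the first crash starts with
$$10^4\eta Tw_t^2=O\Big(\frac T{\eta D_*^2}\Big)=O(\varepsilon\beta_1)\le\beta,$$
so Lemma 3 again gives loss $\Omega(T)$.

If that reading is low, then $\beta<\beta_2$ and Lemma 4 applies. The gain in log-wealth is at most $O(nD_0\varepsilon^{-4})$ in Phases 2 and 3, $O(\eta^{-1}\ln T)$ in Phase 4, zero in Phase 5, and $B/4$ in Phase 6. Since $\eta_0\ge T^{-1/4}$, each of these is $O(\varepsilon^{18}\eta_0T)$. The total loss is therefore $\Omega(\varepsilon^{17}\eta_0T)$, and we may take $c=\varepsilon^{47}$. ∎

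## 4 Detailed Analysis

Write $\delta_t=x_{t+1}-x_t$ and $g_t=(r_t-\mathbf 1)/w_t$. The vectors $g_t$ and $-\nabla_t$ differ by a multiple of $\mathbf 1$, so they have the same inner product with any difference of portfolios.

**Analysis of one update.** We start with a stability bound, a sharper form of [1, Lemma 9].

**Lemma 7.** *For all $t$ and $i$, we have $|\delta_{t,i}|\le3\eta x_{t,i}$ and*
$$0\le\beta\sum_{s\le t}\langle g_s,\delta_t\rangle^2\le\langle g_t,\delta_t\rangle\le3\eta.$$

*Proof.* First-order optimality of $x_{t+1}$, tested against $x_t$, gives
$$\beta\,\delta_t^\top A_t\delta_t+\sum_i\frac{\delta_{t,i}^2}{\eta_{t,i}x_{t,i}x_{t+1,i}}\le\langle g_t,\delta_t\rangle=\frac{\langle r_t,\delta_t\rangle}{\langle r_t,x_t\rangle}.$$
Let $\rho=\max_i|\delta_{t,i}|/x_{t,i}$. The right side is at most $\rho$, and the left side is at least $\rho^2/(e\eta(1+\rho))$. Thus $\rho\le e\eta/(1-e\eta)\le3\eta$, and all the claims follow. ∎

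In particular, a pair along $a$ starting at round $t$ satisfies
$$-\ln(w_tw_{t+1})\ge\langle a,\delta_t\rangle\ge0,\qquad g_t+g_{t+1}=-\frac{\langle a,x_t+x_{t+1}\rangle}{w_tw_{t+1}}\,a.\tag{1}$$
The first inequality uses $\ln w\le w-1$, and the identity is a direct computation.

**Proof of Lemma 3.** Let $q_t$ be the weight of the set, so that $q_t=w_t$ on the interval. For $s,t$ in the interval, $\langle g_s,\delta_t\rangle=(q_{t+1}-q_t)/q_s$. Lemma 7 gives $q_t\le q_{t+1}\le(1+3\eta)q_t$.

Hence $q_s\le e^3q_{t_0}$ in the first $\lceil1/\eta\rceil$ rounds. From the last of those rounds on, Lemma 7 yields
$$\frac{\beta\,(q_{t+1}-q_t)^2}{e^6\eta q_{t_0}^2}\le\frac{q_{t+1}-q_t}{q_t},$$
so $q_{t+1}^2-q_t^2\le3q_t(q_{t+1}-q_t)\le3e^6\eta q_{t_0}^2/\beta$. Summing and using $\eta T\ge\beta$, we get $q_t^2\le4e^6\eta Tq_{t_0}^2/\beta\le\frac14$. ∎

**Analysis of the dual variables.** Define the *depth* of asset $i$ by $d_{t,i}=1/(\eta_{t,i}x_{t,i})$, so that $x_{t,i}\le1/(\eta d_{t,i})$. Since $\eta_{t,i}\le1$, Lemma 7 gives
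$$d_{t,i}\le T\quad\Longrightarrow\quad x_{t+1,i}\ge\frac{0.9}T>\frac1{NT}.\tag{2}$$
The next lemma unrolls the updates. A related rewriting of mirror descent appears in [5].

**Lemma 8.** *Let $J$ be a set of assets whose returns coincide in every round before $t_0$. Suppose $x_{s,i}>\frac1{NT}$ for $i\in J$ and $t_0<s\le t$. Let $\bar d$ be the largest $d_{s,i}$ with $i\in J$ and $t_0\le s\le t$. Then there is a number $\lambda$ such that, for all $i\in J$,*
$$d_{t,i}=\lambda-\sum_{s=t_0}^{t-1}g_{s,i}\big(1-\beta\langle g_s,x_t-x_s\rangle\big)+O\Big(1+\frac{\bar d}{\ln T}\Big).$$

*Proof.* The lower bounds on coordinates in $J$ are inactive. So the optimality conditions in round $s$ read
$$\frac1{\eta_{s,i}}\Big(\frac1{x_{s+1,i}}-\frac1{x_{s,i}}\Big)=-g_{s,i}+\beta N\delta_{s,i}+\beta\sum_{s'=t_0}^{s}g_{s',i}\langle g_{s'},\delta_s\rangle+\nu_s\qquad(i\in J).$$
Here $\nu_s$ collects the terms that do not depend on $i\in J$, including those from rounds before $t_0$.

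Sum over $t_0\le s<t$. The right side gives the sum in the statement with its minus sign, a term independent of $i$, and $O(1)$. The left side gives $d_{t,i}-d_{t_0,i}+H_i$, where
$$H_i=\sum_{s=t_0+1}^t\frac1{x_{s,i}}\Big(\frac1{\eta_{s-1,i}}-\frac1{\eta_{s,i}}\Big)\ge0.$$
By symmetry and uniqueness of the minimizers, $d_{t_0,i}$ is the same for all $i\in J$.

It remains to bound $H_i$. Let $P_s=\max_{s'\le s}1/x_{s',i}$, so that $1/\eta_{s,i}=\eta^{-1}(P_s/N)^{-1/\ln T}$. Term $s$ of $H_i$ vanishes unless $1/x_{s,i}=P_s>P_{s-1}$. In that case $P_s\le2P_{s-1}$ by Lemma 7, and the mean value theorem bounds the term by $2(P_s-P_{s-1})/(\eta\ln T)$. Since $P_t-P_{t_0}\le e\eta\bar d$, we get $H_i\le2e\bar d/\ln T$. ∎

**Proof of Lemma 6.** Let Phase 6 start at $t_0$, and put $q_t=x_{t,1}+\frac54x_{t,2}$ for $t_0\le t\le t_0+B$. By Lemma 7 this sequence is nondecreasing, so it lies in $[\frac12,\frac54]$. For $t_0\le s<t$,
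$$g_{s,2}-g_{s,1}=\frac1{4q_s}\in\Big[\frac15,\frac12\Big],\qquad 1-\beta\langle g_s,x_t-x_s\rangle=1-\beta\,\frac{q_t-q_s}{q_s}\in\Big[\frac14,1\Big].$$
As long as its hypothesis holds, Lemma 8 with $J=\{1,2\}$ places $d_{t,1}-d_{t,2}$ within $O(1+\bar d/\ln T)$ of the interval $[\frac{t-t_0}{20},\frac{t-t_0}2]$.

One of the two assets has weight at least $\frac15$, and hence depth at most $5/\eta\le B$. Thus $\bar d\le O(B+\bar d/\ln T)$, which gives $\bar d=O(B)\le T$. By (2), the hypothesis then extends to the next round. At $t=t_0+B$ we obtain $d_{t,1}\ge B/20-O(1+B/\ln T)\ge B/40$. ∎

**Analysis of Phases 1–4.** In these phases $\|r_t-\mathbf 1\|_\infty\le\varepsilon$, so $w_t=1+O(\varepsilon)$. Define the *score vector* $L_t$ and three scalars by
$$L_t=\sum_{s<t}g_s+\beta\sum_{s<t,\ s\le2\ell}\langle g_s,x_s\rangle g_s,$$
$$\Lambda_t=\sum_{s<t,\ s\le2\ell}\frac{\varepsilon^2}{w_s^2},\qquad y_t=\langle v,x_t\rangle,\qquad m_t=\max\{0,t-1-2\ell\}.$$
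Only coordinates 3 to 6 of $L_t$ can be nonzero, and each changes by at most $1$ per round. We write $\Lambda=\Theta(\varepsilon^{11}T)$ for the value of $\Lambda_t$ after Phase 1. Then
$$\beta_1\Lambda=\Theta(\varepsilon D_0),\qquad\beta_2\Lambda=\Theta(D_0/\varepsilon).\tag{3}$$

The next lemma says that the learner holds the assets of highest score, except that she resists moving along $v$ with strength $\beta\Lambda_t$.

**Lemma 9.** *Let $t$ be at most the first round of Phase 5. Suppose $1/\eta+\beta m_t\le K\le\varepsilon T$ and $\|L_s\|_\infty\le K$ for all $s\le t$. Put $E=1/\eta+\beta m_t+K/\ln T$. Then:*

* *(a) $d_{t,i}=O(K)$ for all $i$;*
* *(b) $d_{t,i}\ge L_{t,j}-L_{t,i}-O(E)$ for all $i,j\notin\{3,4\}$;*
* *(c) $\sum_ix_{t,i}(L_{t,j}-L_{t,i})+\beta\Lambda_ty_t(y_t-v_j)\le O(E)$ for all $j$.*

*Proof.* Suppose all weights exceed $\frac1{NT}$ up to some round $t'\le t$, and let $\bar d$ be the largest depth up to then. Apply Lemma 8 to all assets with $t_0=1$. In Phase 1 we have $g_s=\pm\varepsilon v/w_s$, and each later round contributes $g_s+O(\beta)$ to the sum. So for $s\le t'$,
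$$d_{s,i}=\lambda_s-L_{s,i}+\beta\Lambda_sy_sv_i+O(\xi),\qquad\xi=1+\beta m_t+\bar d/\ln T.\tag{4}$$
Averaging (4) with weights $x_{s,i}$ gives
$$\lambda_s\le N/\eta+\langle L_s,x_s\rangle-\beta\Lambda_sy_s^2+O(\xi).\tag{5}$$

Now sum (4) over $i$, using $\sum_iv_i=0$ and (5). This gives $\sum_id_{s,i}\le O(K+\bar d/\ln T)$, so $\bar d=O(K)\le T$. By (2) and induction we may take $t'=t$. This proves (a) and shows that $\xi=O(E)$.

For (b), subtract two instances of (4) and use $d_{t,j}\ge0$. For (c), insert (5) into (4) for asset $j$, and again use $d_{t,j}\ge0$. ∎

**Proof of Lemma 4.** In Phase 1 we have $L_t=\mu_tv$ for a scalar $\mu_t$. We first show that, for every $\beta$,
$$|\mu_t|=O(1/\eta)\qquad(t\le2\ell+1).\tag{6}$$
Let $C$ be the constant in Lemma 9(c), and take $K=(2C+1)/\eta$. While $|\mu_t|$ has stayed at most $K$, the lemma applies with $E\le2/\eta$.

If $\mu_t>2C/\eta$, then $y_t>0$. Otherwise the left side of (c) for $j=3$, which is $(1-y_t)(\mu_t-\beta\Lambda_ty_t)$, would be at least $\mu_t$. So a pair starting with $\mu_t\ge2C/\eta+2$ has $y_t,y_{t+1}>0$. By (1) and $\beta\le\frac12$,
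$$\mu_{t+2}-\mu_t=-\varepsilon^2\,\frac{y_t+y_{t+1}}{w_tw_{t+1}}+\beta\varepsilon^2\Big(\frac{y_t}{w_t^2}+\frac{y_{t+1}}{w_{t+1}^2}\Big)\le0.$$
Negative $\mu_t$ is handled in the same way with $j=4$. By induction $|\mu_t|\le2C/\eta+5\le K$, which proves (6).

By Lemma 9(a), all weights are $\Omega(1)$ in Phase 1. In the first round $t$ of a pair, compare $x_{t+1}$ with the feasible point $x_t+\theta v$, where $\theta=c'\varepsilon/(1/\eta+\beta\Lambda)$ and $c'>0$ is small in terms of $N$. Since $v^\top A_tv\le2N+4\Lambda$,
$$D_{\psi_t}(x_t+\theta v,x_t)=O\big(\theta^2(1/\eta+\beta\Lambda)\big)=O(c'\varepsilon\theta).$$
Optimality of $x_{t+1}$ gives $\langle g_t,\delta_t\rangle\ge2\varepsilon\theta/w_t-O(c'\varepsilon\theta)\ge\varepsilon\theta$. By (1), the pair loses at least $\varepsilon\theta/2$.

For $\beta\le\beta_2$, (3) gives $1/\eta+\beta\Lambda=O(\varepsilon^{-6}/\eta_0)$. The $\ell$ pairs therefore lose $\Omega(\varepsilon^9T\cdot\varepsilon^8\eta_0)$ in total. ∎

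**Proof of Lemma 5.** We omit time indices where possible. The current scale $D^+$ is $D_0$ in Phase 2, the last argument of the current stage during a stage, and $D_*$ in the final shift. It never decreases.

The estimates below show inductively that $\|L\|_\infty\le3D^+$. Whenever this has held so far, Lemma 9 applies in the next two rounds with $K=4D^+$. Indeed, $1/\eta\le\varepsilon^5D_0$, $m_t=O(nD^+\varepsilon^{-4})$ and $n\beta_3\le2\varepsilon^{10}$. For large $T$ these bounds also give $E=O(\varepsilon^5D^+)$.

For a register $i$ and any $b\ge\varepsilon^2D^+$, parts (b) and (c) of Lemma 9 then give
$$L_i\le-b\quad\Longrightarrow\quad x_i\le\frac2{\eta b},\tag{7}$$
$$L_i\ge b\ \text{ and all other scores are at most }0\quad\Longrightarrow\quad1-x_i=O(\varepsilon^5D^+/b).\tag{8}$$

*Shift.* $\mathrm{Shift}(h)$ moves $L$ monotonically along $h$, by $(1+O(\varepsilon))h$ in total.

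*Copy.* Suppose $\mathrm{Copy}(j,k,\sigma,D^+)$ starts with $L_k$ within $O(\varepsilon D^+)$ of $-2D^+$ if $\sigma=+1$, or of $-D^+$ if $\sigma=-1$. While $L_k\le-D^+/2$, (7) gives $x_k\le4\varepsilon^5$. Write $X=x_t+x_{t+1}$. By (1), a pair adds to $L_k$ the amount
$$\frac{\varepsilon^4(\sigma X_j-\varepsilon^{-2}X_k)}{w_tw_{t+1}}=\varepsilon^4\big(\sigma X_j+O(\varepsilon)\big),$$
and it adds $-\sigma\varepsilon^2$ times this amount to $L_j$. There are $D^+/(2\varepsilon^4)$ pairs. By induction, $L_k$ stays within $O(\varepsilon D^+)$ of $[-2D^+,-D^+]$, and $L_j$ moves by at most $O(\varepsilon^2D^+)$. If the reading is $z^+$, the block ends with
$$L_k=(z^+-2)D^++O(\varepsilon D^+).\tag{9}$$

*Reset.* Suppose $\mathrm{Reset}(j)$ starts with $|L_j|\le D_0$ and all other scores at most $0$. Each repetition changes only $L_j$, and changes it by
$$\frac{\varepsilon^2(1-x_{t,j}-x_{t+1,j})}{(1+\varepsilon x_{t,j})(1+\varepsilon-\varepsilon x_{t+1,j})}.$$
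If $|L_j|\ge\varepsilon D_0$ at its start, apply (7) or (8) to both rounds with $b=\varepsilon D_0/2$. The repetition then moves $L_j$ toward zero by between $\varepsilon^2/2$ and $\varepsilon^2$. So the block ends with $|L_j|\le2\varepsilon D_0$.

*Part 1.* By (6), the first shift of Phase 2 leaves $(L_3,L_4,L_5)$ within $O(\varepsilon D_0)$ of $(D_0,-2D_0,-D_0)$, and $L_6=0$. The analysis of Copy applies, and $L_3,L_4$ keep these estimates during that block.

If $\beta\le\beta_1$, then Lemma 9(c) with $j=3$, together with (3), gives
$$(1-x_3)L_3\le O(E)+\beta\Lambda/4=O(\varepsilon D_0).$$
So $1-x_3=O(\varepsilon)$ throughout the block, and the reading is low.

If $\beta\ge\beta_2$, take $j=1$ instead. We have $-\langle L,x\rangle\ge-L_3y-(L_3+L_4)x_4$, so
$$\tfrac12D_0x_4+\beta\Lambda y^2\le2D_0|y|+O(E)\le\tfrac12\beta\Lambda y^2+\frac{2D_0^2}{\beta\Lambda}+O(E).$$
By (3), both $x_4$ and $|y|$ are $O(\varepsilon)$. Hence $x_3=O(\varepsilon)$, and the reading is high.

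After the last shift of Phase 2, the scores $L_3$ and $L_4$ lie in $[-3D_0,0]$. They stay fixed through Phase 4.

*Part 2.* We claim that each $\mathrm{Stage}(\tau,D,D^+)$ with previous reading $z$ starts with
$$L_j=(z-2)D+O(\varepsilon D),\qquad|L_k|\le2\varepsilon D.\tag{10}$$
For the first stage this follows from (9). Given (10), the shift produces
$$L_j=(z-\tau)D+O(\varepsilon D),\qquad L_k=-2D^++O(\varepsilon D^+).$$
Since $\varepsilon^2D^+\le\varepsilon D$, the first estimate persists during the copy, and in particular $|L_j|\le D$. The copy ends with (9).

If $D^+=D$, the reset gives $|L_j|\le2\varepsilon D^+$. Otherwise $|L_j|\le D=\varepsilon D^+$ already. After the exchange of names, (10) holds at scale $D^+$. The hidden constant does not grow from stage to stage, because the error in (9) depends only on the explicit bound $|L_k|\le2\varepsilon D$ and on errors made within the stage.

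Suppose $|z-\tau|\ge\frac18$. Throughout the copy, $L_j$ then has the sign of $z-\tau$ and magnitude at least $D/10$, and all other scores are at most $0$. Part 2 follows from (7) and (8).

*Part 3.* By part 2, all readings of Phase 4 are of the same kind as the last reading of Phase 3.

Suppose they are low. By (1), the copies cannot increase the wealth. In a shift only register $j$ has return above $1$, and its excess returns sum to $\frac32D$, where $D=D_*$ in the final shift. By (10), $L_j\le-D/4$ throughout the shift, so (7) gives $x_j\le8/(\eta D)$. Each of the $O(\ln T)$ shifts therefore gains at most $12/\eta$ in log-wealth.

Suppose they are high. By (10), the final shift ends with $L_j\ge D_*/4$. Lemma 9(b) gives $d_1,d_2\ge D_*/5$, so $x_1+x_2\le10/(\eta D_*)$. ∎

## 5 Conclusions and Open Problems

On every market some value of $\beta$ gives BARRONS polylogarithmic regret, yet the smallest grid that always contains such a value has size $\exp(T^{1\pm o(1)})$. A guarantee under oracle tuning can therefore be out of reach of every practical grid, even with one scalar parameter, exp-concave losses and fixed dimension.

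Our result is asymptotic, and the threshold $T_0$ given by the proof is enormous. It also leaves three questions open.

* What happens with fewer than six assets, or on grids that include arbitrarily small $\eta$?
* Can a meta-learner that switches among a few copies, without restarting them, attain polylogarithmic regret?
* What is the regret of the Bayesian mixture over all real $\beta$? The rare good values on our markets may earn enough to offset their tiny prior mass, so Theorem 1 does not settle this.

## A Omitted Proofs

**Proof of Corollary 2.** Apply Theorem 1 with $\eta_0=\eta^\circ$, so that $n=\Omega(T/\ln^6T)$.

*Part 1.* Each $\beta$ has regret below $c\eta^\circ T$ on at most one of the $2^n$ markets. So if $M<2^n$, there is a market on which every member of the grid has regret at least $c\eta^\circ T$.

For the upper bound, take the single value $\beta=1/(16NT)$. By (F1) and Lemma 7, its regret on every market is at most $3\eta^\circ T+O(\ln^3T)$.

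*Part 2.* The point $x_{t+1}$ minimizes a $1$-strongly convex function over the fixed set $\bar\Delta_N$. All weights are at least $1/(NT)$. Hence the gradient of this function is $T^{O(1)}$-Lipschitz in $(\beta,x_1,\dots,x_t)$, uniformly over $\bar\Delta_N$ and over markets. The runs with parameters $\beta$ and $\beta'$ therefore satisfy
$$\|x_{t+1}-x'_{t+1}\|_2\le T^{O(1)}\Big(|\beta-\beta'|+\max_{s\le t}\|x_s-x'_s\|_2\Big).$$
It follows that the regret is $T^{O(T)}$-Lipschitz in $\beta$. A uniform grid of $T^{O(T)}$ points thus contains a value whose regret is within $1$ of that of the value given by (F2).

*Part 3.* The sets $\{\beta:\mathrm{Reg}<c\eta^\circ T\}$ of the $2^n$ markets are disjoint and open in $(0,\frac12]$. So one of them has measure at most $2^{-n}$. Fix that market, and suppose $\alpha$ is $\kappa$-Lipschitz with $\kappa\ge1$.

By the intermediate value theorem there is a $\beta^\circ$ with $\beta^\circ=\frac34\alpha^\circ$, where $\alpha^\circ=\alpha(\beta^\circ)$. Every $\beta$ within $\alpha^\circ/(8\kappa)$ of $\beta^\circ$ satisfies
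$$\tfrac12\alpha(\beta)\le\tfrac58\alpha^\circ\le\beta\le\tfrac78\alpha^\circ\le\alpha(\beta),$$
and so has regret $O(\ln^3T)$ by (F2). Hence $\alpha^\circ/(4\kappa)\le2^{-n}$, which gives $\kappa\ge2^n/(64NT)$. ∎
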